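\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}

\title{A direct proof of the localization principle for penalty functions and augmented Lagrangians of
well-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short self-contained proofs of Dolgopolik's criteria for the global exactness of penalty functions and for the
existence of global saddle points of augmented Lagrangians of well-posed problems. The proofs use no minimizers of the
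penalized problems, so the hypothesis that such minimizers exist can be dropped. The criterion for penalty functions is
obtained in full. The criterion for saddle points turns out to be false as originally stated, and we give a
one-dimensional counterexample. We supply the condition that makes it necessary and sufficient under the original
assumptions. We also recover the original statement under one more axiom, which holds, in particular, for the
Hestenes-Powell-Rockafellar augmented Lagrangian.
\end{abstract}

\section{Introduction}

Penalty functions and augmented Lagrangians replace a constrained problem by a family of simpler problems depending on a
parameter $c$. A basic question is whether some finite value of $c$ already recovers the global solutions. For nonconvex
problems in infinite dimensional spaces the usual answers involve conditions of Palais-Smale type \cite{Zaslavski} or
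estimates for perturbed problems \cite{ShapiroSun}.

In finite dimensions the question can be settled near the solution set. An early result of this kind is due to
Rockafellar \cite{Rockafellar74}. He obtained a global saddle point of the quadratic augmented Lagrangian from a growth
condition and second order sufficient conditions at a solution to which all asymptotically minimizing sequences
converge. Dolgopolik developed the passage from local to global properties into a general \textit{localization
principle} \cite{ExPenI,ExPenII,AugmLagrMult,AugmLagrTheory}. In \cite{Source} he carried it over to problems in metric
spaces that are well-posed in a sense close to that of Huang and Yang \cite{HuangYang}. The central results of
\cite{Source} are its Theorem~3, on penalty functions, and its Theorem~7, on global saddle points.

The only proofs of these two theorems that we know of are those in \cite{Source}. They follow a sequence of global
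minimizers of the penalized problems as $c \to + \infty$. This requires a hypothesis that the minimizers exist and a
convergence analysis for each of the two methods \cite[Lemmas~1 and~4]{Source}. The proofs also import a
characterization of the zero duality gap property and two results on saddle points
\cite[Theorem~2, Lemmas~2 and~3]{Source}.

Our purpose is to prove the required lower bound directly at an arbitrary point. For a penalty function it suffices to
compare its values for the parameters $c$ and $2c$ (Theorem~\ref{thrm:Penalty}). For an augmented Lagrangian it suffices
to cover the domain by three sets, on each of which the bound is immediate (Theorem~\ref{thrm:Saddle}). No minimizers,
convergence lemmas or outside results are needed, and one of the five axioms of \cite{Source} is never used.

Theorem~\ref{thrm:Penalty} contains \cite[Theorem~3]{Source}. In contrast, \cite[Theorem~7]{Source} cannot be proved as
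it stands: Example~\ref{ex:Counter} disproves both this theorem and \cite[Corollary~5]{Source}.
Theorem~\ref{thrm:Saddle} repairs it in two ways. With no added assumptions, it gives a necessary and sufficient
criterion that has one more condition. With an additional axiom (A6), it gives the original criterion. This axiom
follows from an assumption in Dolgopolik's earlier paper \cite{AugmLagrMethods}, and it cannot be weakened, in the
sense of Proposition~\ref{prp:Sharp}.

Several ingredients are not ours. The criteria themselves, and the use of well-posedness to reach a uniform
neighbourhood of the solution set, come from \cite{Source}. It is well known that boundedness from below allows one to
discard the points that are far from feasible (see \cite{Rockafellar74,ExPenII}). Our estimate \eqref{eq:Increment} is
the form of this observation that appears in the proof of \cite[Lemma~4]{Source}. Lemmas~\ref{lem:Exact}--\ref{lem:Saddle}
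are versions of known facts, and we prove them to keep the article self-contained.

Section~\ref{sect:Prelim} fixes the notation, and Section~\ref{sect:WellPosed} puts well-posedness into the form in
which we use it. Penalty functions are treated in Section~\ref{sect:Penalty} and augmented Lagrangians in
Section~\ref{sect:Lagrangians}.

\section{Preliminaries}
\label{sect:Prelim}

We work in the setting of \cite{Source}. Given a metric space $(X, d)$, sets $M, Q \subset X$ and a function
$f \colon X \to \mathbb{R} \cup \{ + \infty \}$, consider the problem
\[
  \min \: f(x) \quad \text{subject to} \quad x \in \Omega := M \cap Q. \tag{$\mathcal{P}$}
\]
Its optimal value $f_*$ is assumed to be finite, and its set of globally optimal solutions $\Omega_*$ to be nonempty
(in \cite{Source} the latter is a part of well-posedness). For $z \in X$ and $r > 0$ put
\[
  U(z, r) = \{ x \in Q \mid d(x, z) < r \}, \qquad N(r) = \{ x \in Q \mid \dist(x, \Omega_*) < r \}.
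\]
Thus $N(r)$ is the union of the sets $U(z, r)$ over $z \in \Omega_*$.

Fix an \textit{infeasibility measure}, that is, a function $\varphi \colon X \to [0, + \infty]$ whose zeros in $Q$ are
precisely the points of $\Omega$. The associated \textit{penalty function} is $F_c = f + c \varphi$, $c > 0$. It is
nondecreasing in $c$ and equals $f_*$ on $\Omega_*$.

\begin{definition}
(i)~The function $F_c$ is \textit{globally exact}, if for all large $c$ its set of global minimizers on $Q$ is
$\Omega_*$.

(ii)~It is \textit{locally exact} at $z \in \Omega_*$, if there are $c_*, r_* > 0$ such that $z$ minimizes $F_c$ on
$U(z, r_*)$ for all $c \ge c_*$. It is \textit{uniformly locally exact}, if the same $c_*$ and $r_*$ serve for all
$z \in \Omega_*$, that is, if $F_{c_*} \ge f_*$ on $N(r_*)$ for some $c_*, r_* > 0$.

(iii)~It has \textit{the zero duality gap property}, if $\sup_{c > 0} \inf_{x \in Q} F_c(x) = f_*$.
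\end{definition}

Global exactness amounts to a single inequality (cf.\ \cite[Corollary~3.3]{ExPenI}).

\begin{lemma} \label{lem:Exact}
The function $F_c$ is globally exact if and only if $F_t \ge f_*$ on $Q$ for some $t > 0$.
\end{lemma}

\begin{proof}
If the points of $\Omega_*$ minimize $F_t$ on $Q$, then $F_t \ge f_*$ on $Q$. Conversely, let $F_t \ge f_*$ on $Q$ and
$c > t$. Then $F_c = F_t + (c - t) \varphi > f_*$ on $Q \setminus \Omega$, while $F_c = f$ on $\Omega$. Hence the set of
minimizers of $F_c$ on $Q$ is $\Omega_*$.
\end{proof}

\section{Well-posedness with respect to an infeasibility measure}
\label{sect:WellPosed}

The following notions are those of \cite[Definition~5]{Source}.

\begin{definition}
Call a sequence $\{ x_n \} \subset X$ \textit{minimizing}, if $f(x_n) \to f_*$ and $\varphi(x_n) \to 0$. The problem
$(\mathcal{P})$ is \textit{weakly Levitin-Polyak well-posed with respect to $\varphi$}, if
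$\dist(x_n, \Omega_*) \to 0$ for every minimizing sequence. It is \textit{Levitin-Polyak well-posed with respect to
$\varphi$}, if every minimizing sequence has a subsequence converging to a point of $\Omega_*$.
\end{definition}

We shorten these terms to \textit{weakly well-posed} and \textit{well-posed}. Our two theorems use only the usual
$\varepsilon$-$\delta$ restatement of the first notion (cf.\ \cite{DontchevZolezzi,HuangYang}).

\begin{lemma} \label{lem:Delta}
If $(\mathcal{P})$ is weakly well-posed, then for any $r > 0$ there is $\delta > 0$ such that every $x \in Q$ with
$\varphi(x) < \delta$ and $|f(x) - f_*| < \delta$ belongs to $N(r)$.
\end{lemma}

\begin{proof}
Otherwise the points violating the claim for $\delta = 1/n$ would form a minimizing sequence that stays at distance at
least $r$ from $\Omega_*$.
\end{proof}

The next lemma is needed only for the corollaries in which uniformity is not assumed.

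\begin{lemma} \label{lem:Compact}
Let $(\mathcal{P})$ be well-posed. Then it is weakly well-posed. Suppose, moreover, that functions
$h_c \colon Q \to \mathbb{R} \cup \{ + \infty \}$ are nondecreasing in $c$ and that for each $z \in \Omega_*$ one has
$h_{c_z} \ge f_*$ on $U(z, r_z)$ for some $c_z, r_z > 0$. Then $h_{c_*} \ge f_*$ on $N(r_*)$ for some $c_*, r_* > 0$.
\end{lemma}

\begin{proof}
A subsequence of a minimizing sequence is minimizing, so it cannot stay at a positive distance from $\Omega_*$. This
proves the first claim. Every sequence in $\Omega_*$ is minimizing, so $\Omega_*$ is compact. Cover it by finitely many
sets $U(z_i, r_{z_i} / 2)$ with $z_i \in \Omega_*$, and put $r_* = \min_i r_{z_i} / 2$ and $c_* = \max_i c_{z_i}$. Then
the sets $U(z_i, r_{z_i})$ cover $N(r_*)$, and $h_{c_*} \ge f_*$ on each of them.
\end{proof}

\section{Global exactness of penalty functions}
\label{sect:Penalty}

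The proof of our first theorem rests on the fact that $f(x)$, $F_c(x)$, $F_{2c}(x)$ is an arithmetic progression with
difference $c \varphi(x)$. If its last two terms are close to $f_*$, then the difference is small and the first term is
close to $f_*$ as well.

\begin{theorem} \label{thrm:Penalty}
Let $(\mathcal{P})$ be weakly well-posed. Then $F_c$ is globally exact if and only if it satisfies the following two
conditions:
\begin{enumerate}
\item $F_c$ has the zero duality gap property;

\item $F_c$ is uniformly locally exact.
\end{enumerate}
\end{theorem}

\begin{proof}
If $F_c$ is globally exact, then $F_t \ge f_*$ on $Q$ for some $t$, and both conditions follow.

Conversely, let $F_{c_*} \ge f_*$ on $N(r_*)$, and take $\delta$ from Lemma~\ref{lem:Delta} with $r = r_*$. By the first
condition there is $c \ge \max\{ 1, c_* \}$ such that $F_c > f_* - \delta / 2$ on $Q$. Suppose that $F_{2c}(x) < f_*$
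for some $x \in Q$. Then $f(x)$ and $\varphi(x)$ are finite, and
\[
  \varphi(x) \le c \varphi(x) = F_{2c}(x) - F_c(x) < \frac{\delta}{2}, \qquad
  f_* > f(x) = F_c(x) - c \varphi(x) > f_* - \delta.
\]
Hence $x \in N(r_*)$ and $F_{2c}(x) \ge F_{c_*}(x) \ge f_*$, a contradiction. Thus $F_{2c} \ge f_*$ on $Q$, and
Lemma~\ref{lem:Exact} applies.
\end{proof}

\begin{remark}
Theorem~3 of \cite{Source} lists one more condition: $F_c$ attains its minimum on $Q$ for all large $c$. A globally
exact penalty function does so by definition. Therefore Theorem~\ref{thrm:Penalty} contains that result and shows that
the extra condition is redundant.
\end{remark}

The two localization principles \cite[Corollary~3 and Theorem~4]{Source} follow.

\begin{corollary}
Let $(\mathcal{P})$ be well-posed. Then $F_c$ is globally exact if and only if it has the zero duality gap property and
is locally exact at every point of $\Omega_*$.
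\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:Compact} with $h_c = F_c$, and then Theorem~\ref{thrm:Penalty}.
\end{proof}

\begin{corollary}
Let $X$ be a reflexive Banach space, $Q$ be weakly sequentially closed, $f$ and $\varphi$ be weakly sequentially lower
semicontinuous on $Q$, and $(\mathcal{P})$ be weakly well-posed. Then $F_c$ is globally exact if and only if it is
uniformly locally exact and the set $\{ x \in Q \mid F_{c_0}(x) < f_* \}$ is bounded (possibly empty) for some $c_0$.
\end{corollary}

\begin{proof}
Necessity follows from Lemma~\ref{lem:Exact}. For sufficiency we only have to exclude a duality gap. If there is one,
then $F_n(x_n) < f_* - \varepsilon$ for some $\varepsilon > 0$ and $x_n \in Q$, $n \ge 1$. The sequence $\{ x_n \}$ is
bounded, so a subsequence converges weakly to some $x \in Q$. Lower semicontinuity and monotonicity in $c$ give
$F_c(x) \le f_* - \varepsilon$ for every $c > 0$. Hence $\varphi(x) = 0$ and $f(x) < f_*$, which is impossible.
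\end{proof}

\section{Global saddle points of augmented Lagrangians}
\label{sect:Lagrangians}

Let $Y$ be a normed space, $K \subset Y$ a closed convex cone, and $G \colon X \to Y$ a map. From now on
$(\mathcal{P})$ is the cone constrained problem given by
\[
  M = \{ x \in X \mid G(x) \in K \}, \qquad \varphi(x) = \dist(G(x), K).
\]
Its \textit{optimal value function} is $\beta(p) = \inf\{ f(x) \mid x \in Q, \: G(x) - p \in K \}$, $p \in Y$, so that
$\beta(0) = f_*$. Given a nonempty set of multipliers $\Lambda \subset Y^*$ and a function
$\Phi \colon Y \times Y^* \times (0, + \infty) \to \mathbb{R} \cup \{ + \infty \}$, define the \textit{augmented
Lagrangian}
\[
  \mathscr{L}(x, \lambda, c) = f(x) + \Phi(G(x), \lambda, c).
\]
The axioms imposed on $\Phi$ in \cite{Source} are as follows (with $\inf \emptyset = + \infty$):
\begin{itemize}
\item[(A1)] $\Phi(y, \lambda, c) \le 0$ for all $y \in K$, $\lambda \in \Lambda$ and $c > 0$;

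\item[(A2)] for all $y \in K$ and $c > 0$ there is $\lambda \in \Lambda$ with $\Phi(y, \lambda, c) \ge 0$;

\item[(A3)] for all $y \notin K$ and $c > 0$ there is $\lambda \in \Lambda$ with
$\Phi(y, t \lambda, c) \to + \infty$ as $t \to + \infty$;

\item[(A4)] $\Phi(y, \lambda, c)$ is nondecreasing in $c$ for all $y \in Y$ and $\lambda \in \Lambda$;

\item[(A5)] for all $\lambda \in \Lambda$ and $c_0, r > 0$,
\[
  \lim_{c \to + \infty} \inf\big\{ \Phi(y, \lambda, c) - \Phi(y, \lambda, c_0) \bigm|
  \dist(y, K) \ge r, \: \Phi(y, \lambda, c_0) < + \infty \big\} = + \infty.
\]
\end{itemize}
We will not need (A3). For the last assertion of Theorem~\ref{thrm:Saddle} we introduce a companion to (A5):
\begin{itemize}
\item[(A6)] for all $\lambda \in \Lambda$ and $c_0, r > 0$,
\[
  \lim_{c \to + \infty} \inf\big\{ \Phi(y, \lambda, c) - \Phi(y, \lambda, c_0) \bigm|
  y \in Y, \: \Phi(y, \lambda, c) \le - r \big\} = + \infty.
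\]
\end{itemize}
By (A4), both terms of the last difference are finite when $c \ge c_0$.

\begin{remark}
For the Hestenes-Powell-Rockafellar augmented Lagrangian in a Hilbert space one has
\[
  \Phi(y, \lambda, c) = \frac{1}{2c} \Big[ \dist(\lambda + c y, K)^2 - \| \lambda \|^2 \Big]
  \ge - \frac{\| \lambda \|^2}{2c},
\]
so the set in (A6) is empty for large $c$ and (A6) holds. More generally, assumption (A13) of \cite{AugmLagrMethods}
requires that $\liminf_n \Phi(y_n, \lambda, c_n) \ge 0$ whenever $\lambda \in \Lambda$, $c_n \to + \infty$ and
$\dist(y_n, K) \to 0$. Together with (A4) and (A5) it implies (A6). Indeed, if (A6) fails, then there are
$C \in \mathbb{R}$, $y_n \in Y$ and $c_n \ge c_0$ such that $c_n \to + \infty$ and
\begin{equation} \label{eq:A6Fails}
  \Phi(y_n, \lambda, c_n) \le - r, \qquad \Phi(y_n, \lambda, c_n) - \Phi(y_n, \lambda, c_0) \le C
  \qquad \forall n \ge 1.
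\end{equation}
The second inequality and (A5) force $\dist(y_n, K) \to 0$, and then the first one contradicts (A13).
\end{remark}

Saddle points are defined by means of the inequalities
\begin{equation} \label{eq:Saddle}
  \sup_{\lambda \in \Lambda} \mathscr{L}(z, \lambda, c) \le \mathscr{L}(z, \lambda_*, c)
  \le \inf_{x \in V} \mathscr{L}(x, \lambda_*, c) < + \infty.
\end{equation}

\begin{definition}
A pair $(z, \lambda_*) \in Q \times \Lambda$ is a \textit{global saddle point} of $\mathscr{L}$, if \eqref{eq:Saddle}
holds with $V = Q$ for all large $c$. It is a \textit{local saddle point with constants $c_*, r_* > 0$}, if
\eqref{eq:Saddle} holds with $V = U(z, r_*)$ for all $c \ge c_*$.
\end{definition}

As with penalty functions, both notions reduce to a lower bound.

\begin{lemma} \label{lem:Saddle}
Let (A1), (A2), (A4) and (A5) hold, and let $\lambda_* \in \Lambda$.
\begin{enumerate}
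\item[(i)] If $z \in \Omega_*$ and $z \in V \subset Q$, then \eqref{eq:Saddle} holds if and only if
$\mathscr{L}(\cdot, \lambda_*, c) \ge f_*$ on $V$.

\item[(ii)] A global saddle point with multiplier $\lambda_*$ exists if and only if
$\mathscr{L}(\cdot, \lambda_*, c) \ge f_*$ on $Q$ for some $c > 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A1) and (A2), $\sup_{\lambda \in \Lambda} \mathscr{L}(x, \lambda, c) = f(x)$ for every $x \in \Omega$.

(i)~The supremum in \eqref{eq:Saddle} equals $f_*$, so \eqref{eq:Saddle} implies the bound. Conversely, the bound gives
$f_* \le \inf_V \mathscr{L}(\cdot, \lambda_*, c) \le \mathscr{L}(z, \lambda_*, c) \le f_*$, and then the three
quantities in \eqref{eq:Saddle} are all equal to $f_*$.

(ii)~Sufficiency follows from (i) and (A4). Let $(x_*, \lambda_*)$ be a global saddle point and $z \in \Omega_*$. For
all large $c$ one has $\mathscr{L}(x_*, \lambda_*, c) \le \mathscr{L}(z, \lambda_*, c) \le f_*$. By (A5) this is
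possible only if $\dist(G(x_*), K) = 0$, that is, $x_* \in \Omega$. Now \eqref{eq:Saddle} at $x_*$ yields
$\inf_Q \mathscr{L}(\cdot, \lambda_*, c) \ge f(x_*) \ge f_*$.
\end{proof}

\begin{theorem} \label{thrm:Saddle}
Let $(\mathcal{P})$ be weakly well-posed, $\beta$ be lower semicontinuous at the origin, and (A1), (A2), (A4) and (A5)
hold. Then $\lambda_* \in \Lambda$ is the multiplier of a global saddle point of $\mathscr{L}$ if and only if it
satisfies the following three conditions:
\begin{enumerate}
\item $\mathscr{L}(\cdot, \lambda_*, c_0)$ is bounded below on $Q$ for some $c_0 > 0$;

\item the pairs $(z, \lambda_*)$, $z \in \Omega_*$, are local saddle points with common constants $c_*, r_*$;

\item for any $\varepsilon > 0$ there is $c > 0$ such that $\mathscr{L}(x, \lambda_*, c) \ge f_*$ for all $x \in Q$ with
$f(x) \ge f_* + \varepsilon$.
\end{enumerate}
If (A6) holds as well, then the first two conditions alone are necessary and sufficient.
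\end{theorem}

\begin{proof}
Write $L_c = \mathscr{L}(\cdot, \lambda_*, c)$. By (A4) this function is nondecreasing in $c$. If $\lambda_*$ is the
multiplier of a global saddle point, then $L_c \ge f_*$ on $Q$ for some $c$ by Lemma~\ref{lem:Saddle}(ii). This gives
conditions 1 and 3 and, by Lemma~\ref{lem:Saddle}(i), condition 2.

Conversely, let conditions 1 and 2 hold. Take $\delta$ from Lemma~\ref{lem:Delta} with $r = r_*$, and then
$\eta \in (0, \delta]$ such that $\beta(p) > f_* - \delta$ for $\| p \| < \eta$. If $x \in Q$ and $\varphi(x) < \eta$,
then $G(x) - p \in K$ for some $p$ with $\| p \| < \eta$, and so $f(x) \ge \beta(p) > f_* - \delta$. By the choice of
$\delta$, the set $Q$ is therefore the union of
\[
  Q_1 = \{ x \in Q \mid \varphi(x) \ge \eta \}, \quad Q_2 = N(r_*), \quad
  Q_3 = \{ x \in Q \mid f(x) \ge f_* + \delta \}.
\]
By Lemma~\ref{lem:Saddle}(ii) it suffices to show that $L_c \ge f_*$ on each of these sets for all large $c$.

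Let $m \in \mathbb{R}$ be a lower bound for $L_{c_0}$ on $Q$. If $c \ge c_0$, $x \in Q$ and $L_c(x) < f_*$, then
\begin{equation} \label{eq:Increment}
  \Phi(G(x), \lambda_*, c) - \Phi(G(x), \lambda_*, c_0) = L_c(x) - L_{c_0}(x) < f_* - m,
\end{equation}
all the terms being finite. By (A5) with $r = \eta$, for large $c$ no such $x$ lies in $Q_1$. On $Q_2$ the bound holds
for $c \ge c_*$ by condition 2 and Lemma~\ref{lem:Saddle}(i). On $Q_3$ it holds for large $c$ by condition 3.

Finally, suppose that (A6) holds in place of condition 3. A point $x \in Q_3$ with $L_c(x) < f_*$, $c \ge c_0$,
satisfies both $\Phi(G(x), \lambda_*, c) < - \delta$ and \eqref{eq:Increment}. By (A6) with $r = \delta$, there is no
such point when $c$ is large.
\end{proof}

\begin{corollary} \label{crlr:Saddle}
Let $(\mathcal{P})$ be well-posed, $\beta$ be lower semicontinuous at the origin, and (A1), (A2) and (A4)--(A6) hold.
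Then $\mathscr{L}$ has a global saddle point if and only if there is $\lambda_* \in \Lambda$ such that
$\mathscr{L}(\cdot, \lambda_*, c_0)$ is bounded below on $Q$ for some $c_0 > 0$ and $(z, \lambda_*)$ is a local saddle
point for every $z \in \Omega_*$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:Saddle}(i) and Lemma~\ref{lem:Compact} with $h_c = \mathscr{L}(\cdot, \lambda_*, c)$, the local saddle
points $(z, \lambda_*)$ have common constants. It remains to apply Theorem~\ref{thrm:Saddle}.
\end{proof}

\begin{remark}
Theorem~7 of \cite{Source} has the hypotheses of Theorem~\ref{thrm:Saddle} together with (A3). It asserts that a global
saddle point exists if and only if some $\lambda_* \in \Lambda$ satisfies condition 2 and the condition
\begin{enumerate}
\item[$1'$.] $\mathscr{L}(\cdot, \lambda_*, c)$ attains its minimum on $Q$ for all large $c$.
\end{enumerate}
(The uniformity in condition 2 is expressed there through least penalty parameters and largest radii, which is
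equivalent after increasing $c_*$.) Condition $1'$ implies condition 1, and it holds for the multiplier of any global
saddle point. Hence Theorem~\ref{thrm:Saddle} and Corollary~\ref{crlr:Saddle} yield \cite[Theorem~7 and
Corollary~5]{Source} for every $\Phi$ that satisfies (A6).
\end{remark}

Under (A1)--(A5) alone those two statements are false.

\begin{example} \label{ex:Counter}
Let $X = Q = Y = \mathbb{R}$, $K = (- \infty, 0]$, $\Lambda = [0, + \infty)$ and
\[
  \Phi(y, \lambda, c) = \lambda y + c \max\{ y, 0 \}^2.
\]
Axioms (A1) and (A4) are evident, (A2) holds with $\lambda = 0$, and (A3) holds with $\lambda = 1$. The infimum in (A5)
equals $(c - c_0) r^2$ for $c \ge c_0$. Put
\[
  G(x) = x, \qquad f(x) = - x + q(x), \qquad q(x) = x^2 (x + 1)(x + 2).
\]
The polynomial $q$ is nonnegative outside $(-2, -1)$, and on this interval $0 > q(x) \ge - x^2 / 4 \ge - |x| / 2$. Hence
$f(x) \ge |x| / 2$ for $x \le 0$ and $f(x) \ge - x$ for $x \ge 0$. Consequently,
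\[
  f_* = 0, \qquad \Omega_* = \{ 0 \}, \qquad \beta(p) \ge - |p|, \qquad |x| \le 2 |f(x)| + \varphi(x).
\]
Thus $\beta$ is lower semicontinuous at the origin and the problem is well-posed. Next,
\[
  \mathscr{L}(x, \lambda, c) = (\lambda - 1) x + q(x) + c \max\{ x, 0 \}^2.
\]
For every $c > 0$ the function $\mathscr{L}(\cdot, 1, c)$ is continuous, coercive, and nonnegative on $(-1, 1)$. So
$\lambda_* = 1$ satisfies conditions $1'$ and 2.

By Lemma~\ref{lem:Saddle}(ii), a global saddle point would give $\mathscr{L}(\cdot, \lambda, c) \ge 0$ on $\mathbb{R}$
for some $\lambda$ and $c$. This function vanishes at the origin and has derivative $\lambda - 1$ there, so
$\lambda = 1$. But $\mathscr{L}(-3/2, 1, c) = - 9/16$ for every $c$. Therefore no global saddle point exists.
\end{example}

\begin{remark}
The step of \cite{Source} that fails is in the proof of Lemma~4, where $\limsup_n f(x_n) \le f_*$ is deduced from
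$\mathscr{L}(x_n, \lambda, c_n) \le f_* + \varepsilon_n$ with $\varepsilon_n \to 0$. This deduction is valid for a
nonnegative penalty term, but $\Phi$ may be negative. In Example~\ref{ex:Counter} all minimizers of
$\mathscr{L}(\cdot, 1, c)$ lie in $(-2, -1)$, where $f > 1/2$.
\end{remark}

We close by showing that, multiplier by multiplier, (A6) is exactly what the last assertion of
Theorem~\ref{thrm:Saddle} requires of $\Phi$. Condition 2 forces $\Phi(G(z), \lambda_*, c_*) = 0$ for $z \in \Omega_*$.
Hence only the multipliers $\lambda$ for which $\Phi(\cdot, \lambda, \cdot)$ vanishes somewhere on
$K \times (0, + \infty)$ are relevant.

\begin{proposition} \label{prp:Sharp}
Let (A1), (A2), (A4) and (A5) hold. Suppose that (A6) fails for a multiplier $\lambda \in \Lambda$, and that
$\Phi(y_0, \lambda, c_*) = 0$ for some $y_0 \in K$ and $c_* > 0$. Then there is a well-posed problem, with $\beta$ lower
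semicontinuous at the origin, for which $\lambda$ satisfies conditions 1 and 2 of Theorem~\ref{thrm:Saddle} but is not
the multiplier of a global saddle point.
\end{proposition}

\begin{proof}
Take $c_0$, $r$, $C$, $y_n$ and $c_n$ as in \eqref{eq:A6Fails}. Let $X = Q = \{ 0, 1, 2, \ldots \}$ with the usual
metric, and put $G(n) = y_n$ for $n \ge 0$,
\[
  f(0) = 0, \qquad f(n) = - \Phi(y_n, \lambda, c_n) - \frac{r}{2} \ge \frac{r}{2} \quad \forall n \ge 1.
\]
Then $f_* = 0$, $\Omega_* = \{ 0 \}$ and $\beta \ge 0 = \beta(0)$. Every minimizing sequence is eventually zero, so the
problem is well-posed. Condition 1 holds, since $\mathscr{L}(n, \lambda, c_0) \ge - C - r/2$ for $n \ge 1$. Condition 2
holds with $r_* = 1$, since $U(0, 1) = \{ 0 \}$ and $\mathscr{L}(0, \lambda, c_*) = 0$. However,
$\mathscr{L}(n, \lambda, c_n) = - r/2$ and $c_n \to + \infty$. By (A4) one has
$\inf_Q \mathscr{L}(\cdot, \lambda, c) < f_*$ for every $c$, and Lemma~\ref{lem:Saddle}(ii) completes the proof.
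\end{proof}

\end{document}
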